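# Short Proofs of Two Optimality Results in Vehicle Repositioning

Claude

*Autonomous unpublished manuscript*

**Problem definition:** We revisit the two optimality results of He, Hu and Zhang (2020) on repositioning a shared fleet. One concerns threshold policies, and the other concerns enhanced linear decision rules (ELDR).

**Academic/Practical relevance:** The original proofs use a relaxed dynamic program, monotone comparative statics and a general theorem on decision rules. We give short, self-contained proofs that need none of these.

**Methodology:** Each optimum is certified by a function that touches the cost: a supporting line in the dynamic problem, and a parabola in the robust problem.

**Results:** First, an up-to and down-to policy is optimal for two regions, provided that demands are independent over time and that the penalty for a lost trip covers the expected cost of bringing the vehicle back. Second, ELDR is exact for the single-period robust problem with any number of regions, provided that the variance bound on total demand is at least the sum of the regional bounds. Both results are obtained under the original hypotheses.

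**Managerial implications:** In the first setting, the marginal value of a vehicle's location is bounded by the cost of moving it. In the second, when the variance bounds are positive, a worst case consists of independent regional demands with at most two values each.

*Key words:* fleet repositioning; threshold policy; decision rules; moment bounds.

---

## 1. Introduction

One-way trips carry shared vehicles away from the places where they will next be needed. The operator must then choose between paying to move them and losing customers. He et al. (2020) study this trade-off with a stochastic dynamic program and a distributionally robust model, and each model has one main optimality result. Their Proposition 1 shows that two thresholds describe an optimal policy for two regions, under temporal independence and a cost condition. Their Proposition 4 shows that ELDR loses nothing in a single period, under a condition on the variance bounds.

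In this paper, we reprove both results at full strength. The same obstacle arises in each: the number of trips served is the minimum of supply and demand, which is not linear.

In Section 3, this minimum enters the state transition, so convexity does not obviously pass from one period to the previous one. We write the value function as a maximum of lines whose slopes are bounded by the repositioning costs. For each line, convexity is a check of two signs. A single supporting line then proves the policy optimal and completes the induction.

In Section 4, the minimum is the optimal recourse, and no ELDR need reproduce it. We exhibit one decision rule and one demand distribution that have the same cost. No duality theorem is needed.

The complete proofs are in Appendix A. The only fact we take from convex analysis, beyond the definitions and their immediate consequences, is that a convex function on an interval has a supporting line at each interior point.

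## 2. Literature Review

Two-threshold policies have a long history in cash management (Eppen and Fama 1969). For vehicle sharing, He et al. (2020) first relax the dynamic program so that demand may be refused. An exchange argument shows that the relaxation is exact, and convexity follows by partial minimization. They then derive the thresholds from submodularity, monotonicity of the optimizer and continuity of the optimizer.

Benjaafar et al. (2022) characterize optimal policies in general rental networks by analyzing the derivatives of the value function. Their setting is broader than ours. Jiang et al. (2025) use a related cost condition to turn an offline repositioning problem into a linear program.

The idea of bounding differences of the value function by repositioning costs comes from the first two of these papers. Representing a convex function by its affine minorants is also standard (Rockafellar 1970). We combine the two ideas into one induction hypothesis, which makes the relaxation, the derivative calculations and the comparative statics unnecessary.

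ELDR is due to Bertsimas et al. (2019), who prove an exactness theorem for problems with one recourse variable. He et al. (2020) introduce two auxiliary problems for each region, prove a decomposition lemma, and apply that theorem region by region. We keep their idea of coupling the regions independently, but we need neither the auxiliary problems nor the theorem. Georghiou et al. (2025) give conditions under which affine rules are optimal for every realization. That stronger property generally fails here: the optimal recourse has a kink, whereas an ELDR evaluated at the squared demand deviations is a polynomial.

Our replacement for the exactness theorem is classical. Two-point distributions and quadratic majorants appear in Scarf (1958) and Bowers (1969). The bounded-range version belongs to the actuarial literature on stop-loss premiums (De Vylder and Goovaerts 1982, Jansen et al. 1986). Lemma 1 below is a form of that bound, and we claim no novelty for it, although we prove it in full. What we use is that its parabola is already an optimal ELDR.

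## 3. Fleet Repositioning Problem

We write $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$, $a^+=a\vee0$ and $[N]=\{1,\dots,N\}$.

A divisible fleet of size $C$ serves two regions over $T$ periods. Period $t$ starts with $x\in[0,C]$ vehicles in region 1. The operator changes this number to $y\in[0,C]$, paying $s_{ijt}>0$ per vehicle moved from $i$ to $j$. Opposing moves can be cancelled at a saving, so the repositioning cost is

$$
c_t(x,y)=s_{12t}(x-y)^++s_{21t}(y-x)^+ .
$$

The demand $\mathbf d_t=(d_{1t},d_{2t})\ge\mathbf 0$ then arrives. Demand vectors have finite means and are independent across periods, while their two components may be dependent. A lost trip from region $i$ costs $\bar p_{it}\ge0$. A fraction $\alpha_{ijt}$ of the trips served from $i$ ends in $j$. With $V_{T+1}=0$, the dynamic program is

$$
V_t(x)=\min_{0\le y\le C}\{c_t(x,y)+H_t(y)\},\qquad H_t(y)=\mathbb E[J_t(y,\mathbf d_t)], \tag{1}
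$$

where

$$
J_t(y,\mathbf d)=\bar p_{1t}(d_1-w_1)+\bar p_{2t}(d_2-w_2)+V_{t+1}(y-\alpha_{12t}w_1+\alpha_{21t}w_2), \tag{2}
$$

and the served trips are $w_1=y\wedge d_1$ and $w_2=(C-y)\wedge d_2$. The argument of $V_{t+1}$ lies in $[0,C]$, because $0\le w_1\le y$ and $0\le w_2\le C-y$.

### 3.1. Optimality of the Two-Threshold Policy

Set $s_{12(T+1)}=s_{21(T+1)}=0$. The cost condition of He et al. (2020) is

$$
\bar p_{1t}\ge s_{21(t+1)}\alpha_{12t},\qquad \bar p_{2t}\ge s_{12(t+1)}\alpha_{21t},\qquad t\in[T]. \tag{3}
$$

**Proposition 1** (He et al. 2020, Proposition 1). *In the two-region model above, suppose that (3) holds. Then, for each $t\in[T]$, the function $H_t$ is convex and continuous. Choose any*

$$
\underline x_t\in\arg\min_{0\le y\le C}\{H_t(y)+s_{21t}y\},\qquad 
\overline x_t\in\arg\min_{0\le y\le C}\{H_t(y)-s_{12t}y\}.
$$

*Then $\underline x_t\le\overline x_t$, and it is optimal to move a net amount $x-y_t^*(x)$ from region 1 to region 2, where*

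$$
y_t^*(x)=\begin{cases}\underline x_t,&x<\underline x_t,\\ x,&\underline x_t\le x\le\overline x_t,\\ \overline x_t,&x>\overline x_t.\end{cases}
$$

*Proof:* See Appendix A.1.

The proof rests on the following reading of (3). Suppose that the future cost were linear, with slope $m$. Serving a trip would then save $\bar p_{1t}+m\alpha_{12t}$ in region 1 and $\bar p_{2t}-m\alpha_{21t}$ in region 2. Condition (3) says exactly that both savings are nonnegative for every $m\in[-s_{21(t+1)},s_{12(t+1)}]$. The option to reposition keeps the slopes of the true future cost within this interval.

## 4. Distributionally Robust Repositioning

We now take $N$ regions and a single period, and we drop the time index. Region $i$ starts with $x_i\ge0$ vehicles and has lost-sales penalty $\bar p_i\ge0$. A repositioning plan $\mathbf r\ge\mathbf 0$ must satisfy $\sum_jr_{ij}\le x_i$ for each $i$. It leaves $y_i(\mathbf r)=x_i+\sum_jr_{ji}-\sum_jr_{ij}$ vehicles in region $i$.

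### 4.1. Ambiguity Sets and Decision Rules

Let $\mathcal W=[\underline{\mathbf d},\bar{\mathbf d}]$ be a bounded box containing $\boldsymbol\mu$, and let $\sigma_i,\gamma\ge0$. The ambiguity set $\mathbb F$ consists of the distributions on $\mathcal W$ that satisfy

$$
\mathbb E[\mathbf d]=\boldsymbol\mu,\qquad \mathbb E[(d_i-\mu_i)^2]\le\sigma_i^2\ \ (i\in[N]),\qquad \mathbb E[(\mathbf 1'(\mathbf d-\boldsymbol\mu))^2]\le\gamma^2 .
$$

With unrestricted recourse, it is best to serve $d_i\wedge y_i$ trips in region $i$. The worst-case penalty is therefore

$$
\Phi(\mathbf y)=\sup_{\mathbb P\in\mathbb F}\mathbb E_{\mathbb P}\Big[\sum_i\bar p_i(d_i-y_i)^+\Big].
$$

The lifted support $\bar{\mathcal W}$ consists of the triples $(\mathbf d,\mathbf u,v)$ with

$$
\mathbf d\in\mathcal W,\qquad (d_i-\mu_i)^2\le u_i\le\bar u_i\ \ (i\in[N]),\qquad (\mathbf 1'(\mathbf d-\boldsymbol\mu))^2\le v\le\bar v .
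$$

Here $\bar u_i$ and $\bar v$ are the maxima of the corresponding squares over $\mathcal W$. The lifted ambiguity set $\mathbb G$ consists of the distributions on $\bar{\mathcal W}$ with $\mathbb E[\mathbf d]=\boldsymbol\mu$, $\mathbb E[u_i]\le\sigma_i^2$ for all $i$, and $\mathbb E[v]\le\gamma^2$.

An ELDR is an affine map $\mathbf w(\mathbf d,\mathbf u,v)$. It is feasible if $w_i\le d_i\wedge y_i$ on $\bar{\mathcal W}$ for every $i$. Equivalently,

$$
d_i-w_i(\mathbf d,\mathbf u,v)\ge(d_i-y_i)^+\quad\text{on }\bar{\mathcal W},\qquad i\in[N]. \tag{4}
$$

Define

$$
\Phi^{\rm ELDR}(\mathbf y)=\inf_{\mathbf w\text{ affine, satisfying (4)}}\ \sup_{\mathbb Q\in\mathbb G}\mathbb E_{\mathbb Q}\Big[\sum_i\bar p_i(d_i-w_i)\Big].
$$

Finally, let $Z^*$ be the infimum of $\sum_{i,j}s_{ij}r_{ij}+\Phi(\mathbf y(\mathbf r))$ over all plans. Let $Z^{\rm ELDR}$ be the same infimum with $\Phi^{\rm ELDR}$ in place of $\Phi$.

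### 4.2. Exactness of ELDR in a Single Period

We begin with the scalar bound that supplies both the rule and the worst case.

**Lemma 1.** *Let $l\le0\le h$, $\sigma>0$ and $k\in\mathbb R$. There exist a random variable $X$, taking at most two values in $[l,h]$, and a polynomial $q(\xi)=\theta_0+\theta_1\xi+\theta_2\xi^2$ with $\theta_2\ge0$, such that $\mathbb E[X]=0$, $\mathbb E[X^2]\le\sigma^2$, and*

$$
q(\xi)\ge(\xi-k)^+\ \text{ on }[l,h],\qquad \theta_0+\theta_2\sigma^2=\mathbb E[(X-k)^+]. \tag{5}
$$

*Proof:* See Appendix A.2.

Replacing $\xi^2$ by the auxiliary variable $u_i$ turns $q$ into a decision rule. This gives the second result.

**Proposition 2** (He et al. 2020, Proposition 4). *In the single-period model above, suppose that $\gamma^2\ge\sum_i\sigma_i^2$. Then $\Phi^{\rm ELDR}(\mathbf y)=\Phi(\mathbf y)$ for every $\mathbf y$, and hence $Z^{\rm ELDR}=Z^*$.*

*If also every $\sigma_i>0$, then $\Phi^{\rm ELDR}(\mathbf y)$ is attained by a rule in which $w_i$ depends only on $(d_i,u_i)$, and $\Phi(\mathbf y)$ is attained by independent demands with at most two values each.*

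*Proof:* See Appendix A.3.

He et al. (2020) write $\mathbb F$ with an open box and $\bar{\mathcal W}$ with a closed one. Appendix A.3 shows that the equality of values holds under that reading too.

## 5. Conclusion

We have proved both optimality results by exhibiting a function that bounds the cost and touches it at the right place. Each hypothesis has a single role. In the two-region dynamic program, condition (3) makes two coefficients nonnegative. In the single-period robust problem, the condition on $\gamma$ places one product distribution in the ambiguity set. We make no claim about the dynamic program with more than two regions, or about exactness of ELDR over several periods.

## References

Benjaafar, S., D. Jiang, X. Li, X. Li. 2022. Dynamic inventory repositioning in on-demand rental networks. *Management Science* **68**(11) 7861–7878.

Bertsimas, D., M. Sim, M. Zhang. 2019. Adaptive distributionally robust optimization. *Management Science* **65**(2) 604–618.

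Bowers, N. L. 1969. An upper bound on the stop-loss net premium. *Transactions of the Society of Actuaries* **21**.

De Vylder, F., M. J. Goovaerts. 1982. Analytical best upper bounds on stop-loss premiums. *Insurance: Mathematics and Economics* **1**(3).

Eppen, G. D., E. F. Fama. 1969. Cash balance and simple dynamic portfolio problems with proportional costs. *International Economic Review* **10**(2) 119–133.

Georghiou, A., A. Tsoukalas, W. Wiesemann. 2025. On the optimality of affine decision rules in distributionally robust optimization. *Management Science*, doi:10.1287/mnsc.2023.00053.

He, L., Z. Hu, M. Zhang. 2020. Robust repositioning for vehicle sharing. *Manufacturing & Service Operations Management* **22**(2) 241–256. Result numbers refer to the manuscript SSRN 2973739.

Jansen, K., J. Haezendonck, M. J. Goovaerts. 1986. Upper bounds on stop-loss premiums in case of known moments up to the fourth order. *Insurance: Mathematics and Economics* **5**(4) 315–334.

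Jiang, H., C. Sun, Z.-J. M. Shen. 2025. Spatial supply repositioning with censored demand data. arXiv:2501.19208.

Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press.

Scarf, H. 1958. A min-max solution of an inventory problem. K. J. Arrow, S. Karlin, H. Scarf, eds., *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press, 201–209.

## Appendix A: Proofs

### A.1. Proof of Proposition 1

Let $I_t=[-s_{21t},s_{12t}]$. We show by backward induction that $V_t$ *is a pointwise maximum of lines with slopes in* $I_t$. This holds for $V_{T+1}=0$. Assume it for $V_{t+1}$.

**Convexity of $H_t$.** Substituting one of these lines, $z\mapsto\beta+mz$, for $V_{t+1}$ in (2) gives

$$
\bar p_{1t}d_1+\bar p_{2t}d_2+\beta+my-(\bar p_{1t}+m\alpha_{12t})\,(y\wedge d_1)-(\bar p_{2t}-m\alpha_{21t})\,\big((C-y)\wedge d_2\big).
$$

The coefficients of the two minima in parentheses are nonnegative by (3), and the minima are concave in $y$. So this expression is convex in $y$. It is also Lipschitz in $y$, uniformly over $\mathbf d$ and the line. Taking the maximum over the lines and then the expectation shows that $H_t$ is convex and continuous.

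**The policy.** The minimizers $\underline x_t$ and $\overline x_t$ therefore exist, and they satisfy

$$
H_t(y)\ge H_t(\underline x_t)-s_{21t}(y-\underline x_t),\qquad H_t(y)\ge H_t(\overline x_t)+s_{12t}(y-\overline x_t) \tag{6}
$$

for all $y\in[0,C]$. Put $y=\overline x_t$ in the first inequality and $y=\underline x_t$ in the second, and add. This gives $\underline x_t\le\overline x_t$.

Fix $x$ and let $y^*=y_t^*(x)$. We claim that $H_t$ has a supporting line at $y^*$ with a slope $m\in I_t$ such that $c_t(x,y^*)=m(x-y^*)$.

- If $x\le\underline x_t$, take $m=-s_{21t}$, by (6).
- If $x\ge\overline x_t$, take $m=s_{12t}$, by (6).
- Otherwise $y^*=x$ lies strictly between the thresholds, and we take any supporting line at $x$. Its slope is at least that of the supporting line at $\underline x_t$ and at most that of the one at $\overline x_t$, so it lies in $I_t$.

Since $m\in I_t$, we have $c_t(z,y)\ge m(z-y)$. Hence, for all $z,y\in[0,C]$,

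$$
c_t(z,y)+H_t(y)\ \ge\ m(z-y)+H_t(y^*)+m(y-y^*)\ =\ H_t(y^*)+m(z-y^*),
$$

with equality at $(z,y)=(x,y^*)$. Thus $y^*$ is optimal at $x$. Moreover, the line on the right lies below $V_t$ and touches it at $x$. As $x$ was arbitrary, the induction is complete. $\square$

### A.2. Proof of Lemma 1

It suffices to find $X$ with the stated range and moments, and a majorant $q$ with $\theta_2\ge0$, such that $q(X)=(X-k)^+$ and either $\theta_2=0$ or $\mathbb E[X^2]=\sigma^2$. Taking expectations then gives the equality in (5).

For $a\le0\le b$ with $a<b$, let $X_{a,b}$ be the mean-zero variable with values in $\{a,b\}$. Since $(X_{a,b}-a)(X_{a,b}-b)=0$, its second moment is $-ab$.

**Affine cases.** If $k\notin(l,h)$, then $(\xi-k)^+$ is affine on $[l,h]$. Take it as $q$, with $X=0$. If $k\in(l,h)$ and $\sigma^2\ge-lh$, take $q$ to be the chord of $(\xi-k)^+$ over $[l,h]$, with $X=X_{l,h}$.

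**Remaining case.** Now $l<k<h$ and $\sigma^2<-lh$, so $l<0<h$. Put $\rho=\sqrt{k^2+\sigma^2}>|k|$. Because $(\rho-k)(\rho+k)=\sigma^2<-lh$, we have $k-\rho\ge l$ or $k+\rho\le h$.

We may assume the former. Indeed, reflection exchanges the two alternatives. If $(X,q)$ works for $(-h,-l,-k)$, then $-X$ and $q(-\xi)+\xi-k$ work for $(l,h,k)$, since $(\xi-k)^+=(k-\xi)^++\xi-k$.

Set

$$
b=h\wedge(k+\rho),\qquad a=-\frac{\sigma^2}{b},\qquad X=X_{a,b},\qquad q(\xi)=(b-k)\Big(\frac{\xi-a}{b-a}\Big)^2 .
$$

Then $b>k\vee0$ and $a=(-\sigma^2/h)\wedge(k-\rho)$. It follows that $l\le a<k<b\le h$ and $\mathbb E[X^2]=\sigma^2$. The parabola $q$ is nonnegative and equals $(\xi-k)^+$ at $a$ and at $b$.

It remains to check that $q(\xi)\ge\xi-k$ for $\xi\le h$. We have $a+b\le2k$, with equality if $b<h$. So $q'(b)=2(b-k)/(b-a)\le1$, again with equality if $b<h$. The tangent to $q$ at $b$ now gives

$$
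q(\xi)-(\xi-k)\ \ge\ (1-q'(b))(b-\xi)\ \ge\ 0\qquad(\xi\le h),
$$

because either $q'(b)=1$ or $b=h$. $\square$

### A.3. Proof of Proposition 2

Fix $\mathbf y$, and suppose first that every $\sigma_i>0$. In region $i$, apply Lemma 1 with

$$
[l,h]=[\underline d_i-\mu_i,\ \bar d_i-\mu_i],\qquad \sigma=\sigma_i,\qquad k=k_i:=y_i-\mu_i .
$$

Call the results $X_i$ and $q_i(\xi)=\theta_{i0}+\theta_{i1}\xi+\theta_{i2}\xi^2$, and put $B=\sum_i\bar p_i\,\mathbb E[(X_i-k_i)^+]$. We prove the three inequalities

$$
B\ \le\ \Phi(\mathbf y)\ \le\ \Phi^{\rm ELDR}(\mathbf y)\ \le\ B. \tag{7}
$$

**First inequality.** Take the $X_i$ independent. Then $\mathbb E[(\sum_iX_i)^2]\le\sum_i\sigma_i^2\le\gamma^2$. So the distribution of $\boldsymbol\mu+\mathbf X$ belongs to $\mathbb F$, and its expected penalty is $B$.

**Second inequality.** Given $\mathbf d\sim\mathbb P\in\mathbb F$, set $u_i=(d_i-\mu_i)^2$ and $v=(\mathbf 1'(\mathbf d-\boldsymbol\mu))^2$. The distribution of $(\mathbf d,\mathbf u,v)$ belongs to $\mathbb G$. Under it, by (4), every feasible rule costs at least $\mathbb E_{\mathbb P}[\sum_i\bar p_i(d_i-y_i)^+]$.

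**Third inequality.** Define an ELDR by

$$
d_i-w_i=\theta_{i0}+\theta_{i1}(d_i-\mu_i)+\theta_{i2}u_i .
$$

Since $\theta_{i2}\ge0$, the right side is at least $q_i(d_i-\mu_i)\ge(d_i-y_i)^+$ on $\bar{\mathcal W}$. So the rule is feasible. Under any $\mathbb Q\in\mathbb G$, its expected cost is at most $\sum_i\bar p_i(\theta_{i0}+\theta_{i2}\sigma_i^2)$, which equals $B$ by (5).

This proves (7), together with both attainment claims. Minimizing over $\mathbf r$ gives $Z^{\rm ELDR}=Z^*$.

**Boundary cases.** If some $\sigma_i=0$, take $X_i=0$ and $q_i(\xi)=(-k_i)^++(\xi+\varepsilon)^2/(4\varepsilon)$ in that region, where $\varepsilon>0$. This majorizes $(\xi-k_i)^+$, because $(\xi+\varepsilon)^2\ge4\varepsilon\xi^+$. The last bound in (7) increases by at most $\varepsilon\sum_i\bar p_i/4$, and we let $\varepsilon\downarrow0$.

If $\mathbb F$ is defined with the open box, which must then contain $\boldsymbol\mu$, use $\boldsymbol\mu+\lambda\mathbf X$ in the first inequality and let $\lambda\uparrow1$. The other two inequalities are unchanged. $\square$
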